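# The regret constant of certainty equivalence in the linear quadratic regulator, with and without exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Certainty equivalent control of an unknown linear quadratic regulator is normally combined with exploration noise. Its regret is known exactly only when that noise is large enough to spoil the optimal $\sqrt T$ rate. We treat rate-optimal noise and no noise at all. With $d$ inputs and suitably shaped noise that costs $\lambda/\sqrt t$ at step $t$, the regret divided by $\sqrt T$, averaged over logarithmic time, lies between $\sqrt{6\kappa d^2+9\lambda^2}-\lambda$ and $\sqrt{6\rho\kappa d^2+9\lambda^2}-\lambda$. The constants $\kappa$ and $\rho$ are explicit, and $\rho\to1$ as the effective state dimension grows. The bounds hold with high probability after a finite warm-up, for almost every system with at least $d+2$ states. In particular, as $\rho\to1$, never exploring again costs $3\sqrt2/4\approx1.06$ times as much as the best-tuned noise. The proof rests on (1) the two-sided Gram matrix bound and self-bounding argument of Wang and Janson, extended to a controller that must supply its own excitation, and (2) a log-determinant potential that measures this excitation.

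## 1 Introduction

A certainty equivalent controller fits a model to its data and acts as if the model were correct. Theory asks it to add random noise to its inputs so that the model keeps improving. Deliberate noise is unwelcome in a physical plant, so one would like to know how much to add and what is lost by adding none. Regret rates cannot settle this, because every positive multiple of a rate-optimal noise level is again rate-optimal. We address the question at the level of constants for the linear quadratic regulator (LQR).

### 1.1 Problem statement

The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^d$ satisfy
$$x_{t+1}=Ax_t+Bu_t+\varepsilon_t,\qquad x_0=0,\qquad \varepsilon_t\overset{iid}\sim\mathcal N(0,I_n),\tag{1}$$
where $\Theta=[A,B]$ is unknown. For known $Q,R\succ0$, the regret is
$$\mathcal R_T=\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)-T\operatorname{tr}P,$$
where $\operatorname{tr}P$ is the optimal average cost.

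We ask for the constant in front of $\sqrt T$ when the controller refits its model at every step and adds noise whose variance is of order $t^{-1/2}$, or zero. Even for the optimal controller, $\mathcal R_T/\sqrt T$ keeps fluctuating along a trajectory. We therefore average it over $\log T$, as in the almost sure central limit theorem. Theorem 2 shows that the resulting constant is
$$\sqrt{6\kappa d^2+9\lambda^2}-\lambda,\tag{2}$$
up to an explicit factor that tends to one in high dimension.

### 1.2 Related works

Data generated by a fixed gain cannot identify $\Theta$. The classical literature shows that certainty equivalence consequently has suboptimal equilibria (Lin et al., 1985; Polderman, 1986; Kumar, 1990; Campi and Kumar, 1998). Optimism or added noise gives regret $\sqrt T\,\mathrm{polylog}(T)$ (Abbasi-Yadkori and Szepesvári, 2011; Mania et al., 2019; Faradonbeh et al., 2020), and order $\sqrt T$ is unavoidable (Simchowitz and Foster, 2020). Recent guarantees for certainty equivalence at faster rates concern singular input penalties (Vignola et al., 2026), structured dynamics (Liu, 2026a) or minimum variance control (Liu, 2026b).

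Two papers are closest to ours. Wang and Janson (2021) find the exact regret when the noise variance is at least of order $t^{-1/2}\log^a t$ with $a>3/2$. There the direct cost of the noise dominates, in agreement with the behavior $2\lambda$ of (2) for large $\lambda$. Wang and Janson (2022) prove $O_p(\sqrt T)$ regret at variance $t^{-1/2}$, without a constant. They enclose the Gram matrix between two matrices of the same shape, so that the estimation error is bounded by its own logarithm. Their lower enclosure comes from the added noise. We take this strategy from them and extend it to the case with no added noise. We know of no published regret constant for this controller at variance $t^{-1/2}$ or zero.

Several other tools are borrowed. The derivative of the optimal gain is from Simchowitz and Foster (2020), and the least-squares energy identity is from Lai and Wei (1982). The Bayesian embedding is due to Sternby (1977) and Kumar (1990). Our log-determinant computation is a discrete analogue of the one for Wishart processes (Bru, 1991).

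### 1.3 Algorithm and assumptions

**Assumption 1.** The matrix $A+BK_0$ is stable for a known $K_0$, the matrix $A$ is invertible, and $n\ge d+2$.

Let $P$ be the positive definite solution of the Riccati equation $P=Q+A^\top PA-A^\top PBH^{-1}B^\top PA$, where $H=R+B^\top PB$. Define
$$K=-H^{-1}B^\top PA,\qquad L=A+BK,\qquad \Sigma=L\Sigma L^\top+I,\qquad \Psi=PL\Sigma L^\top P.$$
Since $A=(I+BR^{-1}B^\top P)L$, the matrix $L$ is invertible. Let $\psi_1\ge\dots\ge\psi_n>0$ be the eigenvalues of $\Psi$, and put
$$\kappa=\sum_{i\ge1}\psi_i,\qquad \kappa_-=\sum_{i\ge d+2}\psi_i,\qquad \rho=\kappa/\kappa_-.$$
Then $1/\rho\ge1-(d+1)\psi_1/\kappa$. So $\rho\to1$ whenever the effective rank $\kappa/\psi_1$ grows faster than $d$.

Write $z_t=(x_t,u_t)$ and
$$G_t=I+\sum_{q<t}z_qz_q^\top,\qquad \hat\Theta_t=\Big(\sum_{q<t}x_{q+1}z_q^\top\Big)G_t^{-1}.$$
Let $\hat K_t$ be the optimal gain for $\hat\Theta_t$, or $K_0$ if $\hat\Theta_t$ is not stabilizable.

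> **Algorithm 1.** Inputs: $K_0$, an integer $m$, and a covariance map $\Lambda(\cdot)$. Put $\tau=m^2$ and draw $\eta_t\overset{iid}\sim\mathcal N(0,I_d)$.
> 1. For $t<m$, play $u_t=K_0x_t+\eta_t$.
> 2. For $m\le t<\tau$, play $u_t=\hat K_mx_t+\tau^{-1/4}\eta_t$.
> 3. For $t\ge\tau$, play $u_t=\hat K_tx_t+t^{-1/4}\Lambda(\hat\Theta_t)^{1/2}\eta_t$.

The measurable map $\Lambda(\cdot)$ is either identically zero, or positive definite and Lipschitz near $\Theta$. We write $\Lambda=\Lambda(\Theta)$ and $\lambda=\operatorname{tr}(H\Lambda)$. The warm-up does not depend on the horizon. If $\Lambda=0$, the controller is *greedy* from time $\tau$ on, with no noise, projection or state-dependent reset.

### 1.4 Notation

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Delta y_t=y_{t+1}-y_t$. For gains, $\|Y\|_*^2=\operatorname{tr}(HY\Sigma Y^\top)$, with inner product $\langle\cdot,\cdot\rangle_*$. Let $\mathcal F_t=\sigma(\varepsilon_q,\eta_q:q<t)$.

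Constants $C,c$ and those in $\lesssim$ depend only on the system, $K_0$, $\Lambda(\cdot)$ and the auxiliary parameter $\alpha$ below. In almost sure statements, constants in $O(\cdot)$ may be random, and $O^*(\cdot)$ also hides a power of $\log\log t$. The logarithmic average is
$$\operatorname{Avg}_T(y_t)=\frac1{\log T}\sum_{\tau\le t<T}\frac{y_t}{t}.$$

### 1.5 Outline

Section 2 bounds the estimation error with no factor of $\log T$. Section 3 derives the regret constant from telescoping identities. Their boundary terms must be $o(\log T)$, which an unspecified polylogarithmic error bound would not ensure. The appendices prove all lemmas in full.

## 2 Bounding the estimation error with or without exploration

Factor the Gram matrix as
$$G_t=\begin{bmatrix}I&0\\ \bar K_t&I\end{bmatrix}\begin{bmatrix}X_t&0\\0&S_t\end{bmatrix}\begin{bmatrix}I&0\\ \bar K_t&I\end{bmatrix}^\top.\tag{3}$$
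Here $\bar K_t$ is the average gain played so far, and $S_t$ is the information about $B$. A greedy controller gains such information only through the gap $D_t=\hat K_t-\bar K_t$. Put
$$v_t=u_t-\bar K_tx_t,\qquad N_t=H^{-1}S_t^{-1},\qquad \nu_t=\operatorname{tr}N_t,$$
$$\pi_t=(\hat\Theta_t-\Theta)z_t,\qquad e_t=\varepsilon_t-\pi_t,\qquad Z_t=\|(\hat\Theta_t-\Theta)G_t^{1/2}\|_F^2.$$
The accumulated control error is
$$J_t=\operatorname{tr}\big(H[-K,I]G_t[-K,I]^\top\big)=\operatorname{tr}(HS_t)+\operatorname{tr}\big(H(\bar K_t-K)X_t(\bar K_t-K)^\top\big),\tag{4}$$
so that $\Delta J_t=(u_t-Kx_t)^\top H(u_t-Kx_t)$.

Fix $\beta=1/100$. Call a time $t\ge\tau$ *tame* if
$$|x_t|,\,Z_t\le t^\beta,\qquad X_t\succeq \tfrac t2I,\qquad S_t\succeq t^{1/2-\beta}I,\qquad \|\hat\Theta_t-\Theta\|,\,\|D_t\|\le t^{-1/4+\beta},$$
and, when $\Lambda=0$, also $\sigma_{\min}(D_t)\ge t^{-1/4-\beta}$.

To build the potential, let $W$ be $\Psi$ with its eigenvalues capped at $\psi_{d+1}$, and let $M=(PL)^{-1}W^{1/2}$. Then
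$$MM^\top\preceq\Sigma,\qquad \operatorname{tr}W-(d+1)\|W\|=\kappa_-.\tag{5}$$
Fix $\alpha\in(0,1)$ and set
$$\Omega_t=D_tMM^\top D_t^\top+\alpha t^{-1/2}\Lambda.$$
Let $Y$ be $I_d$ or an $\mathcal F_t$-measurable unit row vector, and define
$$\varphi_t=\log\det(Y\Omega_tY^\top),\qquad a_t=(Y\Omega_tY^\top)^{-1/2}YN_tv_t,$$
$$F_t=(Y\Omega_tY^\top)^{-1/2}YD_tM,\qquad b_t=W^{1/2}F_t^\top a_t.$$
Note that $F_tF_t^\top\preceq I$. Unless stated otherwise, $Y=I_d$.

**Lemma 1 (One-step expansions).** *Let $\tau$ be large, $t$ tame, and $|\varepsilon_t|,|\eta_t|\le t^\beta$. Then*
$$\Delta\hat K_t=-N_tv_te_t^\top PL+\mathcal L_te_t+O(t^{-3/2+8\beta}),\tag{6}$$
$$\Delta Z_t=n\,\Delta\log\det G_t-|\pi_t|^2+2\pi_t^\top\varepsilon_t+\zeta'_t+O(t^{-9/8}),\tag{7}$$
$$\Delta\varphi_t=\gamma_t-2b_t^\top e_t-\chi_t+\zeta_t+O(t^{-9/8}).\tag{8}$$
*The linear map $\mathcal L_t$ is determined by $\mathcal F_t$ and $\eta_t$, and has norm $O(t^{-1+4\beta})$. The terms $\zeta_t,\zeta_t'$ are martingale differences with conditional variance $O(t^{-5/4})$. Moreover $\kappa_-|a_t|^2\le\gamma_t\le\kappa|a_t|^2$, and*
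$$\chi_t=2x_t^\top X_t^{-1}MF_t^\top F_tM^{-1}x_t+\operatorname{tr}(I-F_tF_t^\top)/(2t).$$

*Proof (sketch; see Appendix A.1).* All three statements are Taylor expansions of the recursive least-squares update. The positive drift $\gamma_t$ is the source of self-excitation. For $d=1$, the vector $D_t$ moves like an $n$-dimensional Brownian motion, which escapes the origin when $n\ge3$. ∎

Let $t_k=2^k\tau$, and let $k(t)$ be the index $k$ with $t_k\le t<t_{k+1}$. A sequence $(s_k)$ is *admissible at level $s$* if
$$s_0=s\le s_k\le s+2\log(1+k),\qquad |\Delta s_k|\le2,\qquad \sum_ke^{-s_k}\le5e^{-s}.$$
Call $t$ *good* if it is tame and
$$Z_t\le s_{k(t)}^2,\qquad S_t\succeq \frac{\sqrt t}{s_{k(t)}}I.\tag{9}$$
The reference shape for the Gram matrix is
$$\Gamma_t=t\begin{bmatrix}I\\K\end{bmatrix}\begin{bmatrix}I\\K\end{bmatrix}^\top+\sqrt t\begin{bmatrix}0\\I\end{bmatrix}\begin{bmatrix}0\\I\end{bmatrix}^\top.$$

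Given $\delta$, take $s$ large and then $m$ large. For each admissible sequence, Appendix A.2 constructs a *favorable event* of probability at least $1-\delta$. The next two lemmas hold on this event, for any $t\ge\tau$ such that all times in $[\tau,t)$ are good.

**Lemma 2 (Two-sided Gram bound).** *For $\tau\le r\le t$ and $i=k(r)$,*
$$s_i^{-7}\Gamma_r\preceq G_r\preceq s_i^7\Gamma_r.\tag{10}$$
*In addition, $|x_r|\le r^\beta$ and*
$$\tfrac r2I\preceq X_r\preceq CrI,\qquad S_r\succeq\frac{\sqrt r}{2s_i}I,\qquad J_r\lesssim s_i^3\sqrt r,\qquad \|\hat\Theta_r-\Theta\|^2\lesssim \frac{s_iZ_r}{\sqrt r}.$$

For the second lemma, put $\ell_r=-\log\det(\sqrt r\,\Omega_r)$ and $\mathcal A(j,r)=\sum_{t_j\le q<r}|a_q|^2$. Let $y_j$ be a unit eigenvector for the least eigenvalue of $\Omega_{t_j}$.

**Lemma 3 (Excitation).** *Let $t_j\le r\le t$, $i=k(r)$ and $\mu=s_j+i-j$. Then*
$$Z_r+\sum_{t_j\le q<r}|\pi_q|^2\lesssim\mu.\tag{11}$$
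*Let also $1\le k\le k(t)$. If $\Lambda\succ0$, then $S_{t_k}\succeq c\sqrt{t_k}\,I$. If $\Lambda=0$, then*
$$\ell_r+\tfrac12\kappa_-\mathcal A(j,r)\le\ell_{t_j}+C\mu,\tag{12}$$
$$\log\frac{y_j^\top\Omega_ry_j}{y_j^\top\Omega_{t_j}y_j}\lesssim\mathcal A(j,r)+\mu,\tag{13}$$
$$t_k\|S_{t_k}^{-1}\|^2\lesssim1+\mathcal A(k-1,t_k).\tag{14}$$

*Proof (sketch of both lemmas; see Appendices A.3 and A.4).* The hypotheses (9) bound $J_r$, and then (3) and (4) give (10). The polynomial gap in (10) enters the self-normalized inequality only through its logarithm, which gives (11). Summing (8) gives (12) and (13). Finally, (14) says that little information forces large relative movement of $D_t$. ∎

These lemmas yield the main result of the section. Let $\mathcal E$ be the event that every $t\ge\tau$ is tame and
$$\sqrt t\,\|\hat\Theta_t-\Theta\|^2+\sqrt t\,\|D_t\|^2+\sqrt t\,\|S_t^{-1}\|+J_t/\sqrt t=O^*(1).$$

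**Theorem 1.** *Under Assumption 1, for each $\delta\in(0,1)$ there are $C_\delta$ and $m_\delta$ such that, for all $m\ge m_\delta$, Algorithm 1 satisfies $\mathbb P(\mathcal E)\ge1-\delta$ and*
$$\mathbb P\big(\|\hat\Theta_T-\Theta\|\le C_\delta T^{-1/4},\ J_T\le C_\delta\sqrt T\big)\ge1-\delta\qquad\text{for every }T\ge\tau.$$

*Proof.* We show by induction that every $t\ge\tau$ is good on the favorable event. Suppose all times in $[\tau,t)$ are good, and let $k=k(t)$. For $r\le t$ and $i=k(r)$, Lemma 2, (4) and (11) give
$$Z_r\lesssim s_i,\qquad \sqrt r\,\|\hat\Theta_r-\Theta\|^2\lesssim s_i^2,\qquad \sqrt r\,\|D_r\|^2\lesssim s_i^3.\tag{15}$$
For large $s$ this recovers the first half of (9). For the second half it suffices to prove
$$S_t\succeq c\sqrt{t/s_k}\,I.\tag{16}$$
The matrices $S_t$ increase with $t$. For $k=0$, (16) therefore follows from the initial condition (E0) of the favorable event. For $\Lambda\succ0$ and $k\ge1$, it follows from Lemma 3.

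Now let $\Lambda=0$. We claim that $\ell_{t_i}\lesssim s_i$ for all $i\le k$. Put $h=\lceil10\log_2s_i\rceil$. If $i<h$, the claim follows from (12) with $j=0$, because $\ell_\tau\le s$ by (E0).

Otherwise let $j=i-h$ and $y=y_j$. For large $s$ we have $s_j\le2s_i$, so Lemma 2 gives
$$y^\top S_{t_j}y\lesssim s_j^3\sqrt{t_j}\lesssim s_i^{-2}\sqrt{t_i},\qquad y^\top S_{t_i}y\ge\frac{\sqrt{t_i}}{2s_i}.$$
Since $\Delta S_q\preceq v_qv_q^\top$ and $v_q=D_qx_q$, it follows that
$$\sum_{t_j\le q<t_i}(y^\top D_qx_q)^2\ge\frac{\sqrt{t_i}}{4s_i}.$$
As $\sum_{q<t_i}|x_q|^2\lesssim t_i$, some $q\in[t_j,t_i)$ has $y^\top\Omega_qy\gtrsim1/(s_i\sqrt{t_i})$. On the other hand, the choice of $y$ gives $y^\top\Omega_{t_j}y\le e^{-\ell_{t_j}/d}/\sqrt{t_j}$. Applying (13) at $r=q$ yields
$$\ell_{t_j}\le C\big(\mathcal A(j,t_i)+s_i\big).$$
Substituting this into (12) gives the self-bounding inequality
$$\ell_{t_i}\le(1-\theta)\ell_{t_j}+C_1s_i,$$
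where $\theta\in(0,1)$ and $C_1$ do not depend on $s$. For large $s$ we have $s_j\le s_i+2h\le(1+\theta/2)s_i$. Induction on $i$ now gives $\ell_{t_i}\le C_2s_i$, for any $C_2\ge2C_1/\theta$ large enough to cover the case $i<h$. This proves the claim.

By (15), $\ell_r\ge-C\log s_i$. Hence (12) gives $\ell_t\lesssim s_k$ and, for $k\ge1$, $\mathcal A(k-1,t_k)\lesssim s_k$. Now (14) proves (16). The bounds on $\ell_t$ and $\|D_t\|$ also give $\sigma_{\min}(D_t)\ge e^{-Cs_k}t^{-1/4}$.

It remains to check tameness. For large $m$ we have $e^{Cs_k}\le e^{Cs}(1+k)^{2C}\le t^\beta$ for every $k$. The bounds above and Lemma 2 then show that $t$ is tame, for either kind of $\Lambda$. This completes the induction.

The choice $s_k=s+2\log(1+k)$ gives $\mathcal E$. For a fixed $T$, choose $s_k=s+2\log(1+\min\{k,|k-k(T)|\})$. This sequence is admissible and has $s_{k(T)}=s$, which gives the second assertion. ∎

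## 3 Bounding the regret constant from both sides

The following theorem is our main result.

**Theorem 2.** *For Lebesgue-almost every $\Theta$ satisfying the conditions of Section 1.3, Algorithm 1 satisfies, almost surely on $\mathcal E$,*
$$\liminf_{T\to\infty}\operatorname{Avg}_T\big(\mathcal R_t/\sqrt t\big)\ \ge\ \sqrt{6\kappa d^2+9\lambda^2}-\lambda.$$
*If $H\Lambda$ is a multiple of the identity, then also*
$$\limsup_{T\to\infty}\operatorname{Avg}_T\big(\mathcal R_t/\sqrt t\big)\ \le\ \sqrt{6\rho\kappa d^2+9\lambda^2}-\lambda.$$

The condition on $H\Lambda$ holds when $\Lambda=0$, when $d=1$, and when $\Lambda(\cdot)$ is a multiple of the plug-in estimate of $H^{-1}$. The theorem has three consequences.

- **No exploration.** The constant of the greedy controller lies between $d\sqrt{6\kappa}$ and $d\sqrt{6\rho\kappa}$.
- **Best exploration.** The lower bound is smallest at $\lambda=d\sqrt{\kappa/12}$, where it equals $4d\sqrt{\kappa/3}$. The plug-in version of $\Lambda=\sqrt{\kappa/12}\,H^{-1}$ attains this value up to a factor that tends to one as $\rho\to1$.
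- **The value of exploring.** The greedy constant is at most $\frac{3\sqrt2}4\sqrt\rho$ times the constant for any $\Lambda(\cdot)$. Its ratio to the best such constant tends to $\frac{3\sqrt2}4$ as $\rho\to1$.

The proof expresses everything through $\bar\nu_T=\operatorname{Avg}_T(\sqrt t\,\nu_t)$. The next two lemmas hold for almost every $\Theta$, almost surely on $\mathcal E$.

**Lemma 4 (Balance identities).**
$$\operatorname{Avg}_T\big(\sqrt t\,\|D_t\|_*^2\big)=\tfrac13\kappa\bar\nu_T+o(1),\tag{17}$$
$$\operatorname{Avg}_T\big(\operatorname{tr}(HS_t)/\sqrt t\big)=\tfrac23\kappa\bar\nu_T+2\lambda+o(1),\tag{18}$$
$$\operatorname{Avg}_T\big(\mathcal R_t/\sqrt t\big)=2\kappa\bar\nu_T+2\lambda+o(1).\tag{19}$$

**Lemma 5 (Volume inequality).** *If $H\Lambda$ is a multiple of the identity, then for every rational $\alpha\in(0,1)$,*
$$\operatorname{Avg}_T\left(t\nu_t^2\left[1+\frac{(1-\alpha)\lambda}{\sqrt t\,\|D_t\|_*^2+\alpha\lambda}\right]\right)\le\frac{3d^2}{2\kappa_-}+o(1).$$

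We first deduce the theorem from these lemmas.

*Proof of Theorem 2.* The function $p(y)=\frac23\kappa y^2+2\lambda y$ is increasing on $[0,\infty)$ and satisfies
$$2\kappa y+2\lambda=\sqrt{6\kappa\,p(y)+9\lambda^2}-\lambda.$$
By (19), it is enough to bound $p(\bar\nu_T)$ asymptotically from below by $d^2$ and from above by $\rho d^2$.

The eigenvalues of $N_t$ are the reciprocals of those of $HS_t$, so $\nu_t\operatorname{tr}(HS_t)\ge d^2$. By Cauchy–Schwarz and (18),
$$\bar\nu_T\big(\tfrac23\kappa\bar\nu_T+2\lambda+o(1)\big)\ge d^2-o(1).$$
Hence $\liminf p(\bar\nu_T)\ge d^2$.

For the upper bound, Lemma 5 shows that $\bar\nu_T$ is bounded. Let $y$ be a limit point, which is positive by the lower bound. Applying Cauchy–Schwarz to each term in Lemma 5 and using (17) gives
$$y^2+\frac{(1-\alpha)\lambda y^2}{\kappa y/3+\alpha\lambda}\le\frac{3d^2}{2\kappa_-}.$$
Let $\alpha\to0$ and multiply by $2\kappa/3$ to obtain $p(y)\le\rho d^2$. ∎

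*Proof (sketch of Lemmas 4 and 5; see Appendix B).* For almost every $\Theta$, the gain $\hat K_t$ behaves like a martingale whose squared increments average to $-\kappa\Delta\nu_t$. Both $\hat K_t-K$ and $D_t$ are weighted sums of these increments, and telescoping their squares gives Lemma 4. For Lemma 5, the potential $\varphi_T$ must fall by about $\frac d2\log T$ or more, while $\sum_t\chi_t$ is at most about $2d\log T$. This leaves at most $\frac{3d}2\log T$ for the drift $\sum_t\gamma_t$. ∎

## 4 Discussion

A controller that refits at every step keeps changing its gain, and these changes are informative. When the effective state dimension is large compared with the number of inputs, they supply almost all the exploration that is worth having. Adding no noise then costs about 6% more than adding the best amount.

The result has limits. At fixed dimension the bounds differ through $\rho$, and we have not shown that the logarithmic average converges. Theorem 2 excludes a null set of systems, although Theorem 1 does not. The warm-up length depends on the system and on $\delta$, and we have not quantified it. Our comparison is among certainty equivalent controllers with additive noise, and other controllers may do better. The case $n\le d+1$, where $\kappa_-=0$, is not covered.

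## Appendix A: Proofs from Section 2

### A.1 Proof of Lemma 1

The Riccati solution and the optimal gain are analytic near any stabilizable $\Theta$ (Delchamps, 1984). Perturbing $\Theta$ in the direction $[-EK,E]$ leaves $A+BK$ unchanged. Since $K$ is optimal, $P$ has zero derivative in this direction. Differentiating $RK+B^\top P(A+BK)=0$ then gives
$$\mathrm dK[-EK,E]=-H^{-1}E^\top PL.\tag{20}$$

Drop the index $t$. Put $f=X^{-1}x$, $g=S^{-1}v$ and $w=z^\top G^{-1}z=x^\top f+v^\top g$. By (3) and the Sherman–Morrison formula,
$$\Delta\hat\Theta=\frac{e\,[(f-\bar K^\top g)^\top,\ g^\top]}{1+w},\qquad \Delta\bar K=\frac{vf^\top}{1+x^\top f},\qquad \Delta S=\frac{vv^\top}{1+x^\top f},$$
$$\Delta(S^{-1})=-\frac{gg^\top}{1+w},\qquad \Delta Z=\frac{w|\varepsilon|^2+2\pi^\top\varepsilon-|\pi|^2}{1+w},\qquad \Delta\log\det G=\log(1+w).\tag{21}$$
Tameness and $|\pi|^2\le Zw$ give
$$|v|\lesssim t^{-1/4+2\beta},\quad |f|\lesssim t^{-1+\beta},\quad |g|\lesssim t^{-3/4+3\beta},\quad w\lesssim t^{-1+5\beta},$$
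$$|\pi|\lesssim t^{-1/2+3\beta},\quad \|\Omega^{-1/2}\|\lesssim t^{1/4+\beta},\quad |a|\lesssim t^{-1/2+4\beta}.\tag{22}$$
These bounds prove (7), with $\zeta'=w(|\varepsilon|^2-n)$.

Next, $\Delta\hat\Theta$ equals $[-eg^\top K,eg^\top]$ plus $e$ times a row vector of size $O(t^{-1+4\beta})$. The derivatives of the gain at $\hat\Theta$ and at $\Theta$ differ by $O(t^{-1/4+\beta})$. Taylor's theorem and (20) give (6).

For (8), let $U=(Y\Omega Y^\top)^{-1/2}Y(\Delta D)M$. By (6) and (21),
$$U=-a(W^{1/2}e)^\top-FM^{-1}xf^\top M+\mathcal L'e+\mathcal L''\eta+O(t^{-5/4+9\beta}).$$
Here $\mathcal L'$ does not depend on $\varepsilon$ and has norm $O(t^{-3/4+5\beta})$. The map $\mathcal L''$ is $\mathcal F_t$-measurable and has norm $O(t^{-1+2\beta})$. By the definition of $\Omega$,
$$\begin{aligned}\Delta\varphi&=\log\det\Big(I+UF^\top+FU^\top+UU^\top-\frac{I-FF^\top}{2t}+O(t^{-2})\Big)\\&=2\operatorname{tr}(UF^\top)+\|U\|_F^2-\tfrac12\|UF^\top+FU^\top\|_F^2-\frac{\operatorname{tr}(I-FF^\top)}{2t}+O(t^{-9/8}).\end{aligned}$$

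In the quadratic terms, replace $U$ by $-a(W^{1/2}\varepsilon)^\top$. The error is $O(t^{-5/4+11\beta})=O(t^{-9/8})$, and these terms become
$$|a|^2\big(\varepsilon^\top W\varepsilon-|FW^{1/2}\varepsilon|^2\big)-(b^\top\varepsilon)^2.$$
Their mean over $\varepsilon$ is
$$\gamma=|a|^2\big(\operatorname{tr}W-\operatorname{tr}(FWF^\top)\big)-|b|^2.$$
Since $\|F\|\le1$ and $F$ has at most $d$ rows, (5) gives $\kappa_-|a|^2\le\gamma\le\kappa|a|^2$.

Let $\zeta$ be the centered quadratic terms plus $2\operatorname{tr}((\mathcal L'\varepsilon+\mathcal L''\eta)F^\top)$. The remaining term $\mathcal L'\pi$ is $O(t^{-9/8})$. Set $\zeta=\zeta'=0$ unless $t$ is tame and $|\eta|\le t^\beta$. Both are then centered given $\mathcal F_t$, and (22) bounds their variances. ∎

### A.2 The warm-up and the favorable event

**Lemma 6.** *As $m\to\infty$, $X_\tau/\tau\to\Sigma$ in probability. Moreover $|x_\tau|$, $J_\tau/m$, $m\|S_\tau^{-1}\|$ and $1/\sigma_{\min}(\sqrt m\,D_\tau)$ are $O_p(1)$.*

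*Proof.* In stage 1, $G_m/m$ converges to some $\Gamma^{(1)}\succ0$ and $\sum_{q<m}\varepsilon_qz_q^\top=O_p(\sqrt m)$. Hence $\hat K_m-K=O_p(m^{-1/2})$. Given stage 1, stage 2 is a time-invariant system with matrix $L+O_p(m^{-1/2})$ and noise covariance $I+BB^\top/m$. The claims about $X_\tau$, $x_\tau$ and $J_\tau$ follow.

In stage 2 we have $u_q-\hat K_mx_q=m^{-1/2}\eta_q$. In the coordinates $(x,u-\hat K_mx)$, the off-diagonal block of $G_\tau$ is therefore $O_p(m)$. The lower diagonal block is $m(\Gamma^{(2)}+o_p(1))$, where $\Gamma^{(2)}=I+[-K,I]\Gamma^{(1)}[-K,I]^\top$. Thus
$$\bar K_\tau=\hat K_m+O_p(1/m),\qquad S_\tau/m\to\Gamma^{(2)}.$$

Write $[\tilde A,\tilde B]=\hat\Theta_\tau-\Theta$. The normal equations and (3) give $\tilde A+\tilde B\bar K_\tau=O_p(1/m)$ and
$$\tilde BS_\tau=\sum_{q<\tau}\varepsilon_q(u_q-\hat K_mx_q)^\top+O_p(1).$$
In particular $\tilde B=O_p(m^{-1/2})$ and $\tilde A+\tilde BK=O_p(1/m)$. By (20),
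$$\sqrt m\,D_\tau=-H^{-1}(\Gamma^{(2)})^{-1}\Big(\frac1m\sum_{m\le q<\tau}\eta_q\varepsilon_q^\top\Big)PL+\Xi_m+o_p(1),$$
where $\Xi_m$ is tight and depends only on stage 1. The sum in parentheses is independent of $\Xi_m$ and converges in law to a standard Gaussian matrix. Every weak limit point of $\sqrt m\,D_\tau$ therefore has a density, and so has full rank almost surely. ∎

The favorable event is the intersection of the events below. In (E2), (E3) and the second part of (E5), summands are set to zero at times that are not tame. Conditions involving $\ell,\zeta,a,b$ are imposed only when $\Lambda=0$.

**(E0)** $|x_\tau|\le\tau^{\beta/2}$, $\ \frac34\tau I\preceq X_\tau\preceq C\tau I$, $\ J_\tau\le s\sqrt\tau$, $\ S_\tau\succeq\sqrt{\tau/s}\,I$, and $\ell_\tau\le s$.

**(E1)** For all $t\ge\tau$, we have $|\varepsilon_t|,|\eta_t|\le t^{\beta/2}$ and $\sum_{q<t}(|\varepsilon_q|^2+|\eta_q|^2)\le2(n+d)t$.

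**(E2)** For all $t\ge\tau$,
$$\Big\|\sum_{\tau\le q<t}\big(x_{q+1}x_{q+1}^\top-\Theta z_qz_q^\top\Theta^\top-I\big)\Big\|\le t/8.$$

**(E3)** For all $j$, all $r\ge t_j$ and $Y\in\{I,y_j^\top\}$, the sums over $t_j\le q<r$ satisfy $|\sum\zeta_q|\le1$, $|\sum\zeta_q'|\le1$, and
$$2\Big|\sum b_q^\top\varepsilon_q\Big|\le\frac{\kappa_-}4\sum|a_q|^2+Cs_j,\qquad 2\sum\pi_q^\top\varepsilon_q\le\frac12\sum|\pi_q|^2+Cs_j.$$

**(E4)** For all $j$, with $\Gamma'=s_j^{-7}\Gamma_{t_j}$,
$$\Big\|\sum_{q<t_j}\varepsilon_qz_q^\top(G_{t_j}+\Gamma')^{-1/2}\Big\|_F^2\le n\log\frac{\det(G_{t_j}+\Gamma')}{\det(I+\Gamma')}+2ns_j.$$

**(E5)** If $\Lambda=0$, let $\omega_q$ be a top unit right singular vector of $V_q=\Omega_q^{-1/2}N_qD_q$, or any fixed unit vector if $V_q$ is undefined. For each $k\ge1$, at least half of the $q\in[t_{k-1},t_k-1)$ satisfy $|\omega_q^\top x_{q+1}|\ge1/2$. If $\Lambda\succ0$, then instead, for all $t\ge\tau$,
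$$\Big\|\sum_{\tau\le q<t}\big(v_qv_q^\top-\mathbb E[v_qv_q^\top\mid\mathcal F_q]\big)\Big\|\le t^{1/4}.$$

We now bound the failure probabilities, with $o(1)$ referring to $m\to\infty$.

- By Lemma 6 and $\Sigma\succeq I$, (E0) fails with probability at most $\delta/2$ for large $s$ and $m$.
- By Gaussian tails and the strong law, (E1) fails with probability $o(1)$.
- The summands in (E2) and in the second part of (E5) have variances $O(q^{2\beta})$ and $O(q^{-1+8\beta})$. The Hájek–Rényi inequality gives failure probability $o(1)$.
- In (E3), Kolmogorov's inequality handles $\zeta,\zeta'$, with total failure probability $O(\sum_jt_j^{-1/4})=o(1)$. Ville's inequality for the Gaussian exponential martingale handles the other two bounds, with failure probability $O(\sum_je^{-s_j})$.
- In the first part of (E5), each event has conditional probability at least $\mathbb P(|\mathcal N(0,1)|\ge1/2)>0.6$. Azuma's inequality gives failure probability $o(1)$.

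For (E4) we use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $\xi_q$ be conditionally 1-sub-Gaussian scalars, $z_q$ predictable, $V\succ0$ deterministic, and $\bar V=V+\sum z_qz_q^\top$. The theorem states that, with probability at least $1-\delta'$,
$$\Big|\bar V^{-1/2}\sum\xi_qz_q\Big|^2\le\log\frac{\det\bar V}{\det V}+2\log\frac1{\delta'}.$$
Apply it to each noise coordinate with $V=I+\Gamma'$ and $\delta'=e^{-s_j}$.

The total failure probability is at most $\delta/2+Ce^{-s}+o(1)\le\delta$, uniformly over admissible sequences.

### A.3 Proof of Lemma 2

Choose a norm in which $L$ is a strict contraction. For large $\tau$, the matrices $A+B\hat K_q$ at tame times are uniform strict contractions in this norm. Then (E0) and (E1) give $|x_r|\lesssim r^{\beta/2}$ and $\sum_{q\le r}|x_q|^2\lesssim r$. By (E0) and (E2),
$$X_r\succeq\big(\tfrac34\tau+(r-1-\tau)-\tfrac r8\big)I\succeq\tfrac r2I.$$

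At a good time $q$, the matrix $\bar K_q$ is bounded, so (3) gives $G_q\succeq c\sqrt q\,I/s_{k(q)}$. Hence $\|\hat K_q-K\|^2\lesssim s_{k(q)}^3/\sqrt q$. Summing over blocks and using $s_j\le s_i+2(i-j)$,
$$J_r\lesssim\sum_{j\le i}s_j^3\sqrt{t_j}\lesssim s_i^3\sqrt r.$$
By (4), $\|S_r\|\lesssim s_i^3\sqrt r$ and $\|\bar K_r-K\|^2\lesssim s_i^3/\sqrt r$. In particular, $\bar K_r$ is bounded.

The lower bound on $S_r$ follows from $S_r\succeq S_{r-1}$ if $r>\tau$, and from (E0) if $r=\tau$. Thus $G_r\succeq c\sqrt r\,I/s_i$, which gives the bound on $\|\hat\Theta_r-\Theta\|$.

Finally, under the congruence that takes $\Gamma_r$ to the identity, $G_r$ becomes
$$\begin{bmatrix}I&0\\ r^{1/4}(\bar K_r-K)&I\end{bmatrix}\begin{bmatrix}X_r/r&0\\0&S_r/\sqrt r\end{bmatrix}\begin{bmatrix}I&0\\ r^{1/4}(\bar K_r-K)&I\end{bmatrix}^\top.$$
Its eigenvalues lie in $[cs_i^{-4},Cs_i^6]$. This proves (10) for large $s$. ∎

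### A.4 Proof of Lemma 3

**Bound (11).** By (10), $G_{t_j}+\Gamma'\preceq2G_{t_j}$, and the log-determinant ratio in (E4) is $O(\log s_j)$. Since $(\hat\Theta_{t_j}-\Theta)G_{t_j}=\sum_{q<t_j}\varepsilon_qz_q^\top-\Theta$, we obtain $Z_{t_j}\lesssim s_j$. Also by (10), $\log\det G_r-\log\det G_{t_j}\lesssim\mu$. Summing (7) and using (E3) gives (11).

**The case $\Lambda\succ0$.** At tame times, $\Delta S_q\succeq\frac12v_qv_q^\top$ and $\mathbb E[v_qv_q^\top\mid\mathcal F_q]\succeq cq^{-1/2}I$. Then (E5) gives $S_{t_k}\succeq c\sqrt{t_k}\,I$. From now on let $\Lambda=0$.

**Bounds (12) and (13).** Lemma 2 gives $\sum|\chi_q|\lesssim\sum(1+|x_q|^2)/q\lesssim\mu$. Also $2|b_q^\top\pi_q|\le\frac14\kappa_-|a_q|^2+C|\pi_q|^2$. Sum (8) and use (E3) and (11). For both choices of $Y$,
$$\tfrac12\kappa_-\sum|a_q|^2-C\mu\ \le\ \varphi_r-\varphi_{t_j}\ \le\ 2\kappa\sum|a_q|^2+C\mu.$$
The left inequality with $Y=I$ gives (12). By Cauchy–Schwarz, $|a_q|$ for $Y=y_j^\top$ is at most its value for $Y=I$. So the right inequality gives (13).

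**Bound (14).** The matrix $V_qMF_q^\top=\Omega_q^{-1/2}N_q\Omega_q^{1/2}$ has trace $\nu_q$. Therefore $\|V_q\|\gtrsim\nu_q\gtrsim\|S_{t_k}^{-1}\|$ for $q<t_k$.

Appendix A.1 gives $\Omega_{q+1}\preceq2\Omega_q$ and $\|\Delta(N_qD_q)\|\lesssim q^{-5/4+5\beta}$. Since $a_{q+1}=V_{q+1}x_{q+1}$, it follows that
$$\|V_q\|^2(\omega_q^\top x_{q+1})^2\le|V_qx_{q+1}|^2\lesssim|a_{q+1}|^2+q^{-3/2}.$$
Sum over $q\in[t_{k-1},t_k-1)$ and apply (E5). ∎

## Appendix B: Proofs from Section 3

We work almost surely on $\mathcal E$. Sums run over $\tau\le t<T$, and $\approx$ means equality up to $o(\log T)$. Lemma 1 and (22) hold for all large $t$. The contraction argument of Appendix A.3 gives $\sum_{q\le t}|x_q|^2=O(t)$, and hence
$$\sum_{t\le q<2t}|g_q|^2=O^*(t^{-1/2}).\tag{23}$$
We use the martingale strong law in the following form. A martingale with predictable variation $\mathcal V_T$ converges on $\{\mathcal V_\infty<\infty\}$, and is $O(1+\mathcal V_T^{2/3})$ almost surely.

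### B.1 Two tools

**Lemma 7 (Averaging).** *Let $C_t$ be $\mathcal F_t$-measurable, with $\|C_t\|=O(t^{-7/8})$ and $\|\Delta C_t\|=O(t^{-9/8})$ on $\mathcal E$. Then $\sum_t\big(x_t^\top C_tx_t-\operatorname{tr}(C_t\Sigma)\big)$ converges. In particular, $tX_t^{-1}=\Sigma^{-1}+O(t^{-1/8})$.*

*Proof.* Let $\tilde C_t=\sum_{p\ge0}(L^p)^\top C_tL^p$. Then $\tilde C_t-L^\top\tilde C_tL=C_t$ and $\operatorname{tr}\tilde C_t=\operatorname{tr}(C_t\Sigma)$. Since $\Theta z_t=Lx_t+O(t^{-1/4+2\beta})$,
$$x_t^\top C_tx_t-\operatorname{tr}(C_t\Sigma)=-\Delta(x_t^\top\tilde C_tx_t)+\xi_t+O(t^{-9/8+3\beta}),$$
where $\xi_t$ is a martingale difference with conditional variance $O(t^{-7/4+2\beta})$. All three terms have convergent sums. The last claim follows by taking $C_t$ to be $t^{-7/8}$ times a fixed matrix and applying Kronecker's lemma. ∎

We also apply Lemma 7 to quadratic forms in $(x_t,\eta_t)$ with coefficients of this size. The centered terms involving $\eta_t$ are martingale differences with summable variances. In each use, replacing $\Lambda(\hat\Theta_t)$ by $\Lambda$ causes a summable error.

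**Lemma 8 (Bayesian embedding).** *Let $\hat b_t\in\mathbb R^n$ be a function of $z_0,\dots,z_t$ that does not involve $\Theta$. For almost every $\Theta$, almost surely,*
$$\sum\hat b_t^\top e_t=O\Big(1+\Big(\sum(1+w_t)|\hat b_t|^2\Big)^{2/3}\Big).$$

*Proof.* Give $\Theta$ independent standard Gaussian entries. The policy does not depend on $\Theta$. By Bayes' formula, the rows of $\Theta$ given $z_0,\dots,z_t$ are independent Gaussians, with means the rows of $\hat\Theta_t$ and covariance $G_t^{-1}$. So $e_t=x_{t+1}-\hat\Theta_tz_t$ is conditionally $\mathcal N(0,(1+w_t)I)$. The martingale strong law gives the bound almost surely under the joint law. Fubini's theorem completes the proof. ∎

We use Lemma 8 for countably many sequences only, so a single null set suffices.

### B.2 Proof of Lemma 4

**Step 1: linear terms vanish.** Let $\Xi_t$ be a function of the data observed up to $x_t$, with $\|\Xi_t\|=O^*(t^{1/4})$. We claim that
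$$\sum\langle\Xi_t,\Delta\hat K_t\rangle_*\approx0.\tag{24}$$
Insert (6). The main term is a fixed linear combination of the sums $\sum(\Xi_t)_{ij}(g_t)_k(e_t)_l$. By Lemma 8 and (23), each of these is $O^*(\log^{2/3}T)$. The term with $\mathcal L_t\varepsilon_t$ is a martingale with summable variances. The remaining terms are summable by (22).

**Step 2: quadratic variation.** Let $\mathcal Q_T=\sum\sqrt t\,\|\Delta\hat K_t\|_*^2$. By (6) and (22),
$$\mathcal Q_T\approx\sum\sqrt t\,(g_t^\top H^{-1}g_t)\,\varepsilon_t^\top\Psi\varepsilon_t\approx\kappa\sum\sqrt t\,g_t^\top H^{-1}g_t.$$
The first error is summable, and the second is a convergent martingale. By (21), $g_t^\top H^{-1}g_t=-(1+w_t)\Delta\nu_t$. Since $\sqrt t\,\nu_t=O^*(1)$, summation by parts gives
$$\mathcal Q_T\approx\tfrac12\kappa\,\bar\nu_T\log T.\tag{25}$$

**Step 3: the gap.** By (21) and (22), up to summable errors,
$$\Delta\big(\sqrt t\,\|D_t\|_*^2\big)=\frac{\|D_t\|_*^2}{2\sqrt t}+2\sqrt t\,\langle D_t,\Delta\hat K_t\rangle_*+\sqrt t\,\|\Delta\hat K_t\|_*^2-2\sqrt t\,v_t^\top HD_t\Sigma X_t^{-1}x_t.$$
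The left side sums to $O^*(1)$. The second term on the right is covered by (24).

In the last term, replace $\Sigma X_t^{-1}$ by $I/t$, at the summable cost $O(t^{-9/8+4\beta})$. Then apply Lemma 7 with $C_t=t^{-1/2}D_t^\top HD_t$, whose increments are $O(t^{-3/2+5\beta})$. The last term thus sums to $-2\sum t^{-1/2}\|D_t\|_*^2+O(1)$. We conclude that
$$\sum t^{-1/2}\|D_t\|_*^2\approx\tfrac23\mathcal Q_T.\tag{26}$$
Together with (25), this proves (17).

**Step 4: the gain error.** Define
$$\Phi_t=\sum_{\tau\le q<t}q^{-1/2}\|\hat K_t-\hat K_q\|_*^2,\qquad \Xi_t=\sum_{\tau\le q<t}q^{-1/2}(\hat K_t-\hat K_q).$$
Then $\|\Xi_t\|=O^*(t^{1/4})$ and
$$\Delta\Phi_t=2\langle\Xi_t,\Delta\hat K_t\rangle_*+\big(2\sqrt t+O(1)\big)\|\Delta\hat K_t\|_*^2.$$
By (24), $\Phi_T\approx2\mathcal Q_T$. Since $\|\hat K_t-K\|=O^*(t^{-1/4})$, replacing $\hat K_T$ by $K$ in $\Phi_T$ changes it by $O^*(1)$. Hence
$$\sum t^{-1/2}\|\hat K_t-K\|_*^2\approx2\mathcal Q_T.\tag{27}$$

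**Step 5: information and control error.** For any sequence $y_t=o(\sqrt t\log t)$, summation by parts gives
$$\sum t^{-3/2}y_t\approx2\sum t^{-1/2}\Delta y_t.\tag{28}$$
Apply this to $\operatorname{tr}(HS_t)$ and to $J_t$, which are both $O^*(\sqrt t)$. By (21) and Lemma 7,
$$\sum t^{-3/2}\operatorname{tr}(HS_t)\approx2\sum t^{-1/2}\|D_t\|_*^2+2\lambda\log T,$$
$$\sum t^{-3/2}J_t\approx2\sum t^{-1/2}\|\hat K_t-K\|_*^2+2\lambda\log T.$$
With (25)–(27), these give (18), and also (19) with $J_t$ in place of $\mathcal R_t$.

**Step 6: regret.** Completing the square in the Riccati equation gives
$$\mathcal R_t=J_t-J_0-x_t^\top Px_t+\mathcal M_t,\qquad \Delta\mathcal M_t=2\varepsilon_t^\top P\Theta z_t+\varepsilon_t^\top P\varepsilon_t-\operatorname{tr}P.$$
The martingale $\sum t^{-1/2}\Delta\mathcal M_t$ has predictable variation $O(\log T)$, so it is $O(\log^{2/3}T)$. Summation by parts gives $\mathcal M_t=O(\sqrt t\log^{2/3}t)$. Then (28) gives $\sum t^{-3/2}\mathcal M_t\approx0$. Finally, $t^{-3/2}(J_0+x_t^\top Px_t)$ is summable. This proves (19). ∎

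### B.3 Proof of Lemma 5

Let $\mathcal A_T=\sum|a_t|^2$. We sum (8) with $Y=I$ and treat its terms in turn.

**The potential.** Since $\|\Omega_T\|=O^*(T^{-1/2})$, we have $\varphi_T\le-\frac d2\log T+o(\log T)$. The sum $\sum\zeta_t$ converges.

**The term $\chi_t$.** Replace $X_t^{-1}$ by $\Sigma^{-1}/t$ at a summable cost. By Appendix A.1, $\|\Delta(F_t^\top F_t)\|\lesssim\|U\|+1/t\lesssim t^{-1/2+5\beta}$. So Lemma 7 applies and gives
$$\sum\chi_t=\sum\frac{2\operatorname{tr}(F_tF_t^\top)+\frac12\operatorname{tr}(I-F_tF_t^\top)}t+O(1)\le2d\log T+O(1).$$

**The term $b_t^\top e_t$.** The vector $b_t$ involves $\Theta$ only through $W^{1/2}$, $M$, $H$ and $\Lambda$. These are locally Lipschitz in $\Theta$, because $W=\Psi-(\Psi-\psi_{d+1}I)_+$ is positive definite.

Let $\hat b_t$ be $b_t$ with these four matrices evaluated at $\hat\Theta_t$, or zero if this is undefined. For large $t$, the substitution changes $\Omega_t$ by a factor $1+O(t^{-1/4+\beta})$ in the semidefinite order. By (22), $|b_t-\hat b_t|\lesssim t^{-3/4+5\beta}$. Therefore both $\sum(b_t-\hat b_t)^\top\varepsilon_t$ and $\sum(b_t-\hat b_t)^\top\pi_t$ converge. Lemma 8 applied to $\hat b_t$ then gives
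$$\sum b_t^\top e_t=O(1+\mathcal A_T^{2/3}).$$

**Upper bound on $\mathcal A_T$.** Since $\gamma_t\ge\kappa_-|a_t|^2$, the three estimates give
$$\kappa_-\mathcal A_T\le\big(\tfrac{3d}2+o(1)\big)\log T+O(1+\mathcal A_T^{2/3}).$$
It follows that
$$\mathcal A_T\le\Big(\frac{3d}{2\kappa_-}+o(1)\Big)\log T.\tag{29}$$

**Lower bound on $\mathcal A_T$.** The matrix $C_t=(N_tD_t)^\top\Omega_t^{-1}N_tD_t$ has norm $O(t^{-1+6\beta})$. Appendix A.1 gives $\|\Delta(N_tD_t)\|\lesssim t^{-5/4+5\beta}$ and $\|\Delta(\Omega_t^{-1})\|\lesssim t^{7\beta}$, so $\|\Delta C_t\|\lesssim t^{-3/2+11\beta}$. By Lemma 7,
$$\mathcal A_T=\sum\operatorname{tr}\Big(\Omega_t^{-1}N_t\big(D_t\Sigma D_t^\top+t^{-1/2}\Lambda\big)N_t^\top\Big)+O(1).$$
By (5),
$$D_t\Sigma D_t^\top+t^{-1/2}\Lambda\succeq\Omega_t+(1-\alpha)t^{-1/2}\Lambda,\qquad \operatorname{tr}(H\Omega_t)\le\|D_t\|_*^2+\alpha\lambda t^{-1/2}.$$
By hypothesis $\Lambda=(\lambda/d)H^{-1}$. Cauchy–Schwarz for the Frobenius inner product gives
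$$\operatorname{tr}(\Omega_t^{-1}N_t\Omega_tN_t^\top)=\|\Omega_t^{-1/2}N_t\Omega_t^{1/2}\|_F^2\ge\frac{\nu_t^2}d,$$
$$\operatorname{tr}(\Omega_t^{-1}N_t\Lambda N_t^\top)=\frac\lambda d\,\|\Omega_t^{-1/2}N_tH^{-1/2}\|_F^2\ge\frac{\lambda\,\nu_t^2}{d\operatorname{tr}(H\Omega_t)}.$$
Therefore
$$d\,\mathcal A_T\ge\sum\nu_t^2\left[1+\frac{(1-\alpha)\lambda}{\sqrt t\,\|D_t\|_*^2+\alpha\lambda}\right]-O(1).$$
Combining this with (29) and dividing by $\log T$ proves the lemma. ∎
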